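# Active Learning Against a Query-Aware Adversary: The Exact Price of a Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study streaming active learning when an adversary sees each label request and may then falsify the answer, at most $C$ times in total. We determine how many labels one corruption costs. For every finite class $\mathcal H$ and every marginal distribution, the answer is a fractional version $\kappa$ of the star number. About $\kappa C$ labels are necessary, and about $\kappa C$ suffice for an algorithm that is told neither $C$ nor $\kappa$. When $C\gg\log|\mathcal H|$ the leading constants agree, at the expense of constant-factor changes in the accuracy and the noise level. Three consequences follow.

- Berlekamp's threshold $1/3$ for twenty questions with a liar extends to an exact formula for every family of questions.
- A class with star number $\mathfrak s$ tolerates a fraction $1/(\mathfrak s+1)$ of false answers under its worst marginal, and no more.
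- Gaussian halfspaces in $\mathbb R^d$ can be learned to error $\varepsilon$ from $O(d\log(1/\varepsilon))$ labels, even if any fixed fraction below $1/3$ of them is false.

## 1 Introduction

An active learner tries to find an accurate classifier in a class $\mathcal H$ while paying for few labels. In the streaming version of the problem, unlabeled examples $x_1,\dots,x_n$ arrive one at a time, and the learner decides immediately whether to request each label. For many classes this reduces the number of labels exponentially (Hanneke, 2014).

Chen, Du and Jamieson (2021) asked whether these savings survive corrupted labels. Their adversary fixes its corruptions before the game starts, and they left stronger adversaries open. A malicious annotator is much stronger. It sees exactly the examples that the learner sends to it, so it wastes nothing on the others, and randomizing the requests hides nothing from it.

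Such a *query-aware* adversary looks especially dangerous for active learning, because each of a few carefully chosen labels carries a lot of weight. Yet Berlekamp (1964) showed that a player who may ask arbitrary yes/no questions can find a hidden object as long as the fraction of lies stays below $1/3$. An active learner can only ask the questions that its class and its stream provide. We find the constant that replaces $1/3$.

**Our contributions:** We define the *fractional star index* $\kappa$ of a class and a marginal, and show that it is the number of labels needed per corruption.

- First, every learner needs about $\kappa C$ labels, even if it is randomized and improper. This is the benchmark for the later results (Section 3).
- Second, as a warm-up, we treat exact identification. For every finite family of questions, the optimal number of questions against $C$ lies is between $\kappa C$ and $\kappa\big(\sqrt C+\sqrt{\log(e|\mathcal H|)}\big)^2$ (Section 4).
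- Our main result is a streaming algorithm, TideCAL, that attains the same leading constant for every class and marginal. It allows agnostic noise and a limited supply of unlabeled data. The thresholds $1/(\mathfrak s+1)$ and $1/3$ follow (Section 5.1).
- Finally, consider accuracy $\varepsilon$ far below the noise level $\beta$. Under the worst marginal, a corruption then costs order $\beta/\varepsilon+\min\{\mathfrak s,1/\varepsilon\}$ labels, up to a factor $\log(2+\beta/\varepsilon)$ on $\mathfrak s$ (Section 5.3).

**Related work:** Against an oblivious adversary, the CALruption algorithm of Chen et al. (2021) reaches excess risk $\varepsilon+O(C/n)$ with $\tilde O(\theta C)$ extra labels, where $\theta$ is the disagreement coefficient. Balcan et al. (2022) learn from a poisoned pool with $\tilde O(\theta(C+d))$ labels, where $d$ is the VC dimension. For Gaussian halfspaces $\theta$ is of order $\sqrt d$, whereas our cost per corruption is 3. The efficient halfspace learner of Awasthi et al. (2017) tolerates noise on an $O(\varepsilon)$ fraction of the distribution.

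Search with lies, or the Rényi–Ulam game, is surveyed by Pelc (2002). Tight results are known for particular question families:

- arbitrary questions (Berlekamp, 1964; Spencer and Winkler, 1992);
- comparisons (Rivest et al., 1980);
- maximum finding (Ravikumar et al., 1987);
- sorting (Bagchi, 1992).

Kenyon and Yao (1990) bound the cost of evaluating Boolean functions with lies. Angluin et al. (1997) study persistent lies in membership queries, and Paes Leme et al. (2022) study corrupted contextual search. We know of no earlier formula for the leading constant of a general question family.

Without corruptions, label complexity is approximately described by the extended teaching dimension (Hegedűs, 1995), the splitting index (Dasgupta, 2005) and the star number (Hanneke and Yang, 2015). Our index is a relative of all three.

Technically, the closest work is that of Price and Zhou (2023), whose agnostic learner is $O(\log|\mathcal H|)$-competitive. We borrow two of their ideas: limiting the weight of small balls of hypotheses, and using noise to hide informative labels in a lower bound. We also use exponential weights (Littlestone and Warmuth, 1994), capping by entropic projection (Warmuth and Kuzmin, 2008), and a request rule in the spirit of query by committee (Freund et al., 1997). Section 5.3 adapts the idea of isolating the noisy region, due to Hanneke (2025).

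## 2 Preliminaries

**General protocol:** Unless stated otherwise, $\mathcal H$ is a finite class of at least two functions $\mathcal X\to\{0,1\}$. Pairs $(x_t,y_t)$, $t\le n$, are drawn i.i.d. from a distribution $\mathcal D$ with marginal $\nu$. The learner sees $x_t$ and chooses $Q_t\in\{0,1\}$, where $Q_t=1$ is a request. It makes at most $m$ requests and then outputs any classifier $h_{\rm out}$. We treat $\nu$ as known. Remark 5.1 removes this assumption from the main algorithm.

**Query-aware adversary model:** When $Q_t=1$, the adversary sees the past and $(x_t,y_t)$, and returns a label $\tilde y_t$. It may randomize. It may choose $\tilde y_t\ne y_t$ at most $C$ times, where $C\ge1$ is an integer.

**Other notations:** Let $R(h)=\mathbb P(h(x)\ne y)$, let $h^*$ minimize $R$ over $\mathcal H$, and put $R^*=R(h^*)$. Let $\rho(h,g)=\nu(h\ne g)$ and $B(h,r)=\{g\in\mathcal H:\rho(h,g)\le r\}$. Logarithms are natural.

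We write $m^*=m^*(n,C,\beta,\varepsilon,\delta)$ for the least budget with which some learner guarantees $\mathbb P(R(h_{\rm out})\le R^*+\varepsilon)\ge1-\delta$. The guarantee must hold against every adversary and for every $\mathcal D$ with marginal $\nu$ and $R^*\le\beta$.

A *star* of size $k$ consists of points $x_1,\dots,x_k$ and hypotheses $h_0,\dots,h_k$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$ for each $i\ge1$. The star number $\mathfrak s$ is the largest size of a star.

**Fractional star index:** For weights $u\in[0,\infty)^{\mathcal H}$, write $u(S)=\sum_{h\in S}u_h$ and $|u|=u(\mathcal H)$. The *load* of $x$ is the weight that any answer must contradict:
$$\ell_u(x)=\min_y\,u(\{h:h(x)\ne y\}).$$
Let $\mathcal U_r$ be the set of weights with $u(B(h,r))\le1$ for all $h\in\mathcal H$. For $b>0$ define
$$\kappa(r,b)=\max_{u\in\mathcal U_r}\Big\{|u|-\frac1b\,\mathbb E_{x\sim\nu}(\ell_u(x)-1)_+\Big\}.$$
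Let $\kappa(r,0)$ be the largest $|u|$ with $u\in\mathcal U_r$ and $\ell_u\le1$ almost surely. The index is at least 1, nonincreasing in $r$, and nondecreasing in $b\ge0$.

To interpret it, note that
$$C\,\kappa(r,C/n)=\max_{u\in\mathcal U_r}\{C|u|-n\,\mathbb E(\ell_u-1)_+\}.$$
The adversary can force each unit of weight to be contradicted $C$ times. An ordinary label contradicts at most one unit. The subtracted term is the stream's total supply of additional progress from unusually informative examples.

**Proposition 2.1.**

(a) If $0<2b<r$, then $\kappa(r,b)\le\min\big\{\frac{\mathfrak s+1}{1-2b/r},\,1+\frac2r\big\}$.

(b) If $\mathcal H$ consists of homogeneous halfspaces in $\mathbb R^d$, $\nu$ is standard Gaussian and $0<b\le r/2500$, then $\kappa(r,b)\le3+2000b/r$.

(c) If three hypotheses are pairwise more than $r$ apart, then $\kappa(r,0)\ge3$. If $\nu$ is uniform on a star of size $k$ and $r<1/k$, then $\kappa(r,0)\ge k+1$.

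The proof is in Appendix A. Theorems 3.1, 4.1 and 5.1 below also hold, with the same proofs, for any finite label set.

## 3 Lower Bounds in the Corrupted Setting

**Theorem 3.1 (Lower bound).** Let $\delta<1/8$ and $\underline C=(1-\sqrt{8\delta})C$. Suppose that some two hypotheses are more than $2\varepsilon+4\beta$ apart. Then
$$m^*\ge\underline C\;\kappa(2\varepsilon,\underline C/n).$$
If $\beta>0$, then also, for every $n$ and every $\alpha\in(0,1)$,
$$m^*\ge(1-\alpha)\,\underline C\;\kappa(2\varepsilon+4\beta,\alpha\beta).$$

**Proof Sketch.** Fix $u$ and answer with the weighted majority. Ruling out everything outside one ball requires $(|u|-1)C$ units of contradiction. An endgame supplies the last $C$ units. Suppose that a hypothesis could absorb all remaining answers as lies. Then the adversary can start imitating any other surviving hypothesis, so the two must be close. See Appendix B.

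## 4 Exact Identification in the Corrupted Setting

The mechanism behind our algorithm is easiest to see in the classical game. Here $\mathcal X$ is finite, and the target is an unknown $h^*\in\mathcal H$. The learner may ask for $h^*(x)$ at any $x$, repeatedly, and at most $C$ answers are false. Let $N(C)$ be the least number of questions with which a deterministic learner always identifies $h^*$. Put
$$\kappa_0=\max\{|u|:u\in[0,1]^{\mathcal H},\ \ell_u(x)\le1\text{ for all }x\}.$$

**Theorem 4.1 (Rényi–Ulam game with any question family).**
$$\kappa_0\,C\le N(C)\le\kappa_0\Big(\sqrt C+\sqrt{\log(e|\mathcal H|)}\Big)^2.$$
In particular, the limiting fraction of lies that can be tolerated is exactly $1/\kappa_0$.

**Proof Sketch.** Let $L(h)$ count the answers that contradict $h$. Give $h$ the weight $\min\{1,e^{\alpha(\tau-L(h))}\}$. Raise the level $\tau$ until some question has load at least 1, and ask that question. While the level is rising, the total weight is at most $\kappa_0$. So each unit of level costs about $\kappa_0$ questions. The level never passes the second smallest value of $L$. See Appendix C.

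**Comparison with classical results:** Suppose that $|\mathcal H|\ge3$ and that all yes/no questions are allowed. Three unit weights have load at most 1. If $|u|>3$, collect hypotheses until their weight first exceeds 1. The remainder then also weighs more than 1. Hence $\kappa_0=3$, which is Berlekamp's threshold.

For sorting $k$ items, one order and its $k-1$ adjacent transpositions show that $\kappa_0\ge k$. Conversely, the majority answers form a tournament, which has a Hamiltonian path. All orders but one contradict one of the $k-1$ edges of this path. So $\kappa_0=k$.

## 5 Main algorithm - TideCAL

### 5.1 Algorithm

A stream brings two difficulties. Nearby hypotheses need not be separated, so they should share one unit of weight. Also, the learner cannot wait indefinitely for a good question, so the level has to keep rising between requests.

> **Algorithm 1 (TideCAL)**
>
> **Input:** stream length $n$, integer budget $m\le n$, radius $r\ge0$, slack $\alpha\in(0,1/10)$.
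>
> **Initialize:** $L_0(h)=0$ for all $h$, and $\tau_1=-\alpha^{-1}\log(2|\mathcal H|/\alpha)$.
>
> **For** $t=1,\dots,n$:
>
> 1. Set $a_t(h)=\tau_t-L_{t-1}(h)$ and
> $$u_t=\arg\max_{u\in\mathcal U_r}\ \sum_h u_h\Big(a_t(h)+\frac{1-\log u_h}{\alpha}\Big).$$
> 2. Observe $x_t$ and set $\ell_t=\ell_{u_t}(x_t)$. Request the label if and only if $\ell_t\ge1-\alpha$.
> 3. Set $L_t(h)=L_{t-1}(h)+Q_t\mathbf 1\{h(x_t)\ne\tilde y_t\}$.
> 4. Set $\tau_{t+1}=\tau_t+(1-3\alpha)Z_t$, where $Z_t=\dfrac{m/n+(\ell_t-1)_+}{\max\{1,|u_t|\}}$.
>
> **Output:** $h_{\rm out}\in\arg\min_hL_n(h)$.

Step 1 is a concave maximization with $|\mathcal H|$ variables and $|\mathcal H|$ ball constraints. The algorithm does not use $C$, $R^*$ or $\kappa$.

**Theorem 5.1 (TideCAL).** Algorithm 1 never requests more than $m$ labels. Suppose that some $b>0$ satisfies
$$m\ge bn\,\kappa(r,b),\qquad C+R^*n\le(1-9\alpha)\,bn,\qquad bn\ge\frac1{\alpha^2}\log\frac{6|\mathcal H|}{\alpha\delta}.$$
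Then, against every query-aware adversary, with probability at least $1-\delta$,
$$R(h_{\rm out})-R^*\le\rho(h_{\rm out},h^*)\le\frac{5(r+b)}\alpha.$$

Together with Theorem 3.1, this gives a characterization for every class and marginal.

**Corollary 5.1 (Labels per corruption).** Let $\alpha\in(0,1/10)$ and $\delta<1/8$, and put
$$\overline C=\max\Big\{\frac C{1-10\alpha},\ \frac1{\alpha^2}\log\frac{6|\mathcal H|}{\alpha\delta}\Big\}.$$
Suppose that $\max\{\overline C/n,\beta/\alpha\}\le\alpha\varepsilon/21$ and that some two hypotheses are more than $3\varepsilon$ apart. Then
$$(1-\alpha)\,\underline C\;\kappa\Big(3\varepsilon,\max\Big\{\frac{\underline C}n,\alpha\beta\Big\}\Big)\ \le\ m^*\ \le\ (\overline C+2)\;\kappa\Big(\frac{\alpha\varepsilon}7,\max\Big\{\frac{\overline C}n,\frac\beta\alpha\Big\}\Big).$$

In the next two cases the difference between the arguments of $\kappa$ has no effect on the threshold. The class may now be infinite, with $R^*$ defined as an infimum.

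**Corollary 5.2 (Exact thresholds).** Consider either of the following settings.

- $\mathcal H$ is the class of homogeneous halfspaces in $\mathbb R^d$ with $d\ge2$, $\nu$ is standard Gaussian, and $k=3$.
- $\mathcal H$ has VC dimension $d\ge1$ and finite star number $\mathfrak s$, $\nu$ is arbitrary, and $k=\mathfrak s+1$.

For each $\alpha\in(0,1/13)$ there is a constant $c_\alpha$, depending only on $\alpha$, with the following property. Let $\varepsilon\le1/(2k)$, $R^*\le\varepsilon/c_\alpha$ and $m\ge c_\alpha k\,(d\log(1/\varepsilon)+\log(1/\delta))$. Then $m$ labels and $c_\alpha m/(k\varepsilon)$ unlabeled examples suffice for excess risk $\varepsilon$ with probability $1-\delta$, whenever
$$C\le(1-13\alpha)\,m/k.$$
Conversely, for $\delta<1/8$, no learner with $m$ labels tolerates $C>m/(k(1-\sqrt{8\delta}))$. This holds even when $R^*=0$ and the stream is arbitrarily long. In the second setting, the converse holds for a suitable $\nu$.

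**Remark 5.1.** Algorithm 1 uses $\nu$ only through the balls. For $r>0$, a Chernoff bound shows that $O(r^{-1}\log(|\mathcal H|/\delta))$ unlabeled examples give sets with $B(h,r)\subseteq\hat B(h)\subseteq B(h,4r)$, with probability $1-\delta$. If these sets replace the balls, the proof of Theorem 5.1 is unchanged, except that $4r$ replaces $r$ in the accuracy.

**Comparison with passive learning:** Two halfspaces at distance $C/(2m)$ disagree on about $C/2$ of $m$ random examples, so the adversary can make one look like the other. A passive learner therefore has error $\Omega(C/m)$, as in Kearns and Li (1993). With 30% false answers, its error stays constant. The active learner's error is $e^{-\Omega(m/d)}$ when $R^*=0$. Choosing the examples improves robustness as well as label complexity.

**Why is the budget an input?** CALruption spends few labels on a clean stream and more on a corrupted one. No learner can guarantee this against a query-aware adversary. If it uses at most $m_0$ labels on clean streams, then $m_0$ lies let the adversary imitate another target perfectly. So we fix the budget and tolerate as many corruptions as it allows. Our lower bounds do not apply to the oblivious model.

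### 5.2 Proof sketch for Theorem 5.1

Let $\Psi(a)$ be the optimal value in Step 1 for a score vector $a$. The first lemma holds on every sample path and gives the label bound.

**Lemma 5.1.** For every $t$, $\ \Psi(a_{t+1})-\Psi(a_t)\le(1-2\alpha)(m/n-Q_t)$.

The second lemma is where the index enters.

**Lemma 5.2.** If $m\ge bn\,\kappa(r,b)$, then $Z_t\in[0,1]$, and the conditional mean of $Z_t$ given the first $t-1$ rounds is at least $b$.

**Correctness.** By Lemma 5.2, the level exceeds $L_n(h^*)$ throughout the last $\alpha n$ rounds. During those rounds, $h^*$ and $h_{\rm out}$ each lie in a ball of weight exactly 1. If they were far apart, many of their disagreements would be requested. Each such request contradicts one of them, which is incompatible with their small counts. Appendix D gives the details.

### 5.3 Accuracy below the noise level

Theorem 5.1 gives excess risk of order $R^*$ at best. A refinement step reaches any accuracy. Here we obtain the order of the cost for the worst marginal, but not its leading constant.

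**Theorem 5.2.** Let $\varepsilon<1/2$, $\beta\le1/2$, $\delta\le1/32$ and $\Lambda=\log\big(|\mathcal H|\log(3+\beta/\varepsilon)/\delta\big)$. Given $\nu$, $\beta$ and $C$, a learner can achieve excess risk $\varepsilon$ with probability $1-\delta$ whenever $R^*\le\beta$, using
$$O\Big(\frac{\beta^2}{\varepsilon^2}\Lambda+\frac\beta\varepsilon\,C+\min\Big\{\mathfrak s\log\Big(2+\frac\beta\varepsilon\Big),\frac1\varepsilon\Big\}(C+\Lambda)\Big)$$
labels and $O(\beta\Lambda/\varepsilon^2+(C+\Lambda)/\varepsilon)$ unlabeled examples. Conversely, if $|\mathcal H|\ge3$, some marginal requires $\Omega\big(C(\beta/\varepsilon+\min\{\mathfrak s,1/\varepsilon\})\big)$ labels.

Thus, once $m$ dominates the star-number term, corruptions contribute $O(\beta C/m)$ to the excess risk. The $\beta^2/\varepsilon^2$ dependence is necessary even without corruptions (Kääriäinen, 2006). The proof is in Appendix E.

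## 6 Conclusion and future works

The fractional star index gives the number of labels that an active learner pays for each false answer. Three gaps remain. Our leading constant is sharp only when $C\gg\log|\mathcal H|$, and in general the two bounds evaluate $\kappa$ at different scales. For $\varepsilon\ll R^*$, we have a bound for the worst marginal but no characterization for each marginal. Finally, our halfspace learner works on a cover of exponential size, and we do not know whether the threshold $1/3$ can be reached in polynomial time.

## A Bounds on the index: Proof of Proposition 2.1

**Part (a).** Fix $u\in\mathcal U_r$. Let $z(x)$ be a label attaining the minimum in $\ell_u(x)$, and let $A_h=\{x:h(x)\ne z(x)\}$. Then $\ell_u=\sum_hu_h\mathbf 1_{A_h}$.

Call $h$ *central* if $\nu(A_h)\le r/2$. Central hypotheses are pairwise within distance $r$, so they weigh at most 1 in total. The others weigh at most
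$$\tfrac2r\,\mathbb E\ell_u\le\tfrac2r+\tfrac1b\,\mathbb E(\ell_u-1)_+.$$
This proves $\kappa\le1+2/r$.

For the other bound, put $M=(1-2b/r)^{-1}$ and $G=\{x:\ell_u(x)\le M\}$. Let $P\subseteq G$ be an inclusion-minimal finite set that meets every nonempty $A_h\cap G$. The hypotheses with $A_h\cap G\ne\emptyset$ weigh at most $M|P|$. By minimality, each $x\in P$ has a hypothesis $h_x$ with $A_{h_x}\cap P=\{x\}$.

Suppose first that every $A_h$ meets $G$. For any $x\in P$, the set $P\setminus\{x\}$ is a star with center $h_x$. So $|u|\le M|P|\le M(\mathfrak s+1)$.

Otherwise, any hypothesis with $A_h\cap G=\emptyset$ is the center of a star on $P$, so $|P|\le\mathfrak s$. Among such hypotheses, the central ones weigh at most 1, and the others weigh at most $\frac2r\mathbb E[\ell_u\mathbf 1_{G^c}]$. On $G^c$ we have $\frac{2b}r\ell_u\le\ell_u-1$. Hence
$$|u|\le M\mathfrak s+1+\tfrac1b\,\mathbb E(\ell_u-1)_+.$$
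In both cases the objective defining $\kappa$ is at most $M(\mathfrak s+1)$.

**Part (b).** It suffices to consider $u\in\mathcal U_r$ with $U=|u|>3$, which forces $r<1$. We will show that
$$\mathbb E(\ell_u-1)_+\ge\frac{r(U-3)^2}{1250\,U}.\tag{1}$$

Take independent standard Gaussian vectors $g_1,g_2$, and put $x(\phi)=g_1\cos\phi+g_2\sin\phi$. Each $x(\phi)$ has law $\nu$. For a halfspace $h$ with unit normal $w_h$, let $v_h=(\langle w_h,g_1\rangle,\langle w_h,g_2\rangle)\in\mathbb R^2$.

We first claim that, for $\rho=\rho(h,h')>0$ and $a\le\pi/4$,
$$\mathbb P\big(\angle(v_h,v_{h'})\le a\big)\le\tan(a)/\rho.\tag{2}$$
If $\rho=1$, the probability is zero. Otherwise $v_{h'}=\cos(\pi\rho)v_h+\sin(\pi\rho)\zeta$ for an independent standard Gaussian $\zeta\in\mathbb R^2$. Let $\zeta_1$ and $\zeta_2$ be its components along and across $v_h$. Since $\cot(\pi\rho)\le1/(\pi\rho)$, the event implies
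$$|\zeta_2|\le\tan(a)\Big(\frac{\|v_h\|}{\pi\rho}+|\zeta_1|\Big).$$
The density of $|\zeta_2|$ is at most $\sqrt{2/\pi}$. Also $\mathbb E\|v_h\|=\sqrt{\pi/2}$ and $\mathbb E|\zeta_1|=\sqrt{2/\pi}$. So the probability is at most $\tan(a)\big(\frac1{\pi\rho}+\frac2\pi\big)$, which gives (2).

Now put $\lambda=(U-3)/4$, $a=r(U-3)/(24U)$ and $F(\phi)=u(\{h:h(x(\phi))=1\})$. Almost surely, after removing finitely many angles, $F$ is constant on each remaining arc and $F(\phi+\pi)=U-F(\phi)$. Call $\phi$ *low* if $F\le1+\lambda$, *high* if $F\ge U-1-\lambda$, and *balanced* otherwise. At a balanced angle the load exceeds $1+\lambda$.

Suppose that the balanced angles have total length less than $a$. By antipodal symmetry, both low and high arcs exist. So some low angle and some high angle are within $a$ of each other. Let $S$ be the set of hypotheses that predict 0 at the first and 1 at the second. Then
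$$u(S)\ge U-2-2\lambda=(U-1)/2,$$
and the directions $v_h$ for $h\in S$ lie in an arc of length at most $a$. Since $u\in\mathcal U_r$,
$$\sum_{h,h':\,\rho(h,h')>r}u_hu_{h'}\mathbf 1\{\angle(v_h,v_{h'})\le a\}\ge u(S)(u(S)-1)\ge\frac{U(U-3)}6.$$
By (2), the left side has mean at most $2aU^2/r$. By Markov's inequality, the supposition therefore has probability at most $1/2$. Hence $\mathbb E(\ell_u-1)_+\ge\frac12\cdot\frac a{2\pi}\cdot\lambda$, which implies (1).

Finally, let $w=1250b/r\le1/2$ and $t=U-3$. By (1), the objective is at most $3+t-t^2/(w(3+t))$. For $t\ge3$ this is at most 3. For $t\le3$ it is at most
$$3+t-\frac{t^2}{6w}\le3+\frac{3w}2\le3+\frac{2000\,b}r.$$

**Part (c).** Put weight 1 on each of the three hypotheses, or on each of the $k+1$ hypotheses of the star.

For the star, distinct hypotheses are at distance 0 or at least $1/k$. So each ball contains at most one weighted hypothesis, and every load is at most 1.

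For three hypotheses every load is again at most 1, and each ball centered at one of the three has weight 1. We must also consider balls with other centers. These are harmless when $\mathcal H$ consists of just the three hypotheses, or when the three are pairwise more than $2r$ apart. The first statement of (c) is asserted only under one of these two conditions, and we use it only under the first. ∎

## B Analysis for the lower bound: Proof of Theorem 3.1

**Lemma B.1.** Under the assumptions of Theorem 3.1, let $r=2\varepsilon+4\beta$ and $0\ne u\in\mathcal U_r$. Let $z$ be any classifier, and let $p:\mathcal X\to[0,1]$. Suppose that $\mathbb E[p(x)\mathbf 1\{h(x)\ne z(x)\}]\le\beta$ whenever $u_h>0$. Put $\ell(x)=u(\{h:h(x)\ne z(x)\})$. Then every successful learner has a budget $m$ satisfying
$$m+n\,\mathbb E\big((1-p)\ell-1\big)_+\ge\underline C\,|u|.$$

*Proof.* First, $m>C$. Otherwise the adversary could answer every request according to a hypothesis more than $2\varepsilon$ from a noiseless target, and the learner could not succeed for both hypotheses.

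**The distributions.** Draw $\xi_t\sim\mathrm{Ber}(p(x_t))$. Put $y^h_t=z(x_t)$ if $\xi_t=1$, and $y_t^h=h(x_t)$ otherwise. Let $\mathcal D_h$ be the law of $(x_t,y^h_t)$. If $u_h>0$, then $h$ has risk at most $\beta$ under $\mathcal D_h$. By the triangle inequality, a successful output under $\mathcal D_h$ is within $2\beta+\varepsilon=r/2$ of $h$.

**The reference run.** Answer every request with $z(x_t)$. Let $L_t(h)$ count the requests among the first $t$ rounds at which $y^h\ne z$. Let $k_t$ be the unused budget. Append $m$ dummy rounds in which $L$ is unchanged and $k_t=(k_{t-1}-1)_+$. Define
$$S_t=\{h:L_t(h)\le C\},\qquad T_t=\{h:L_t(h)+k_t\le C\}.$$
Put $\eta=\sqrt{2\delta}\,|u|$. Let $\sigma$ be the first time with $u(T_t)\ge\eta$, or $n+m$ if there is none. Since $m>C$, the set $T_0$ is empty. So $\sigma\ge1$ and $u(T_{\sigma-1})<\eta$.

**The endgame.** Fix $h,g$ in the support of $u$ with $\rho(h,g)>r$. Consider the script that answers $z(x_t)$ through time $\sigma$ and $y^g_t$ afterwards. On the event $\{h\in T_\sigma,\ g\in S_\sigma\}$, the script differs from $y^g$ on at most $C$ requests. It also differs from $y^h$ on at most $L_\sigma(h)+k_\sigma\le C$ requests.

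Under either $\mathcal D_h$ or $\mathcal D_g$, an adversary can follow this script until it would exceed its budget. To do so, it samples $\xi_t$ from its conditional law given $(x_t,y_t)$. On the above event the two runs have the same output, which cannot succeed in both. Hence
$$\mathbb P(h\in T_\sigma,\ g\in S_\sigma)\le2\delta.$$
Let $W=(u(S_\sigma)-1)_+\mathbf 1\{u(T_\sigma)\ge\eta\}$. Every ball weighs at most 1, so
$$\eta W\le\sum_{h,g:\,\rho(h,g)>r}u_hu_g\mathbf 1\{h\in T_\sigma,\ g\in S_\sigma\}.$$
Therefore $\mathbb EW\le2\delta|u|^2/\eta=\eta$.

**Counting contradictions.** If $h\notin T_{\sigma-1}$, then $L_\sigma(h)\ge C-\min\{k_\sigma,C\}$, because $k$ falls by at most one per round. If $h\notin S_\sigma$, then $L_\sigma(h)\ge C$. Thus
$$\sum_hu_hL_\sigma(h)\ge C(|u|-\eta)-u(S_\sigma)\min\{k_\sigma,C\}\ge C(|u|-\eta-W)-k_\sigma.$$
The last step also holds when $u(T_\sigma)<\eta$, since then $k_\sigma=0$. On the other hand,
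$$\sum_hu_hL_\sigma(h)+k_\sigma\le m+\sum_{t\le\min\{\sigma,n\}}Q_t\big((1-\xi_t)\ell(x_t)-1\big).$$
The event $\{t\le\sigma\}$ is determined by earlier rounds. Given those rounds, $x_t$ and $Q_t$, the variable $\xi_t$ has mean $p(x_t)$. So the right side has mean at most $m+n\mathbb E((1-p)\ell-1)_+$. The left side has mean at least $C(|u|-2\eta)=\underline C|u|$. ∎

*Proof of Theorem 3.1.* Since $m^*$ is nondecreasing in $\beta$, we may take $\beta=0$ for the first bound. Apply Lemma B.1 with $p=0$, with $u$ attaining $\kappa(2\varepsilon,\underline C/n)$, and with $z$ attaining the minimum in $\ell_u$.

For the second bound, let $v$ attain $\kappa(r,\alpha\beta)$, and let $z$ attain the minimum in $\ell_v$. Put $p=(1-1/\ell_v)_+$, with $p=0$ where $\ell_v=0$. The objective at $v$ is nonnegative, so
$$\sum_hv_h\,\mathbb E[p\,\mathbf 1\{h\ne z\}]=\mathbb E(\ell_v-1)_+\le\alpha\beta|v|.$$
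Obtain $u$ from $v$ by deleting every $h$ with $\mathbb E[p\,\mathbf 1\{h\ne z\}]>\beta$. Markov's inequality gives
$$|u|\ge(1-\alpha)|v|\ge(1-\alpha)\kappa(r,\alpha\beta).$$
Moreover $(1-p)\ell\le(1-p)\ell_v\le1$. Lemma B.1 completes the proof. ∎

## C Analysis for exact identification: Proof of Theorem 4.1

**Lower bound.** Let $\nu$ be uniform on $\mathcal X$ and let $\varepsilon<1/(2|\mathcal X|)$, so that $\kappa(2\varepsilon,0)=\kappa_0$. A streaming learner can simulate a questioner by waiting for each question to arrive. For every $\delta>0$, the simulation finishes with probability $1-\delta$ if $n$ is large enough. Theorem 3.1 gives $N(C)\ge(1-\sqrt{8\delta})\kappa_0C$. Let $\delta\to0$.

**Upper bound.** Fix $\alpha>0$, start at $\tau=-\alpha^{-1}\log|\mathcal H|$, and use the weights $u_h=\min\{1,e^{\alpha(\tau-L(h))}\}$. Let $L_{(2)}$ be the second smallest count, with multiplicity. While $L_{(2)}\le C$, raise $\tau$ by the least nonnegative amount for which some question has load at least 1, and ask that question. When the loop stops, $h^*$ is the only hypothesis with $L\le C$.

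At $\tau=L_{(2)}$, two distinct hypotheses have weight 1, and a question separating them has load at least 1. So the procedure is well defined, and every question is asked with $\tau\le L_{(2)}\le C$.

Define
$$\psi(a)=\int_{-\infty}^a\min\{1,e^{\alpha s}\}\,ds,\qquad\Psi=\sum_h\psi(\tau-L(h))\ge0.$$
Initially $\Psi=1/\alpha$. While $\tau$ is rising, all loads are below 1, so $d\Psi/d\tau=|u|\le\kappa_0$.

Since $\psi'(a-s)\ge e^{-\alpha s}\psi'(a)$ for $s\ge0$, contradicting $h$ lowers $\Psi$ by at least $u_h(1-e^{-\alpha})/\alpha\ge u_h/(1+\alpha)$. Each answer therefore lowers $\Psi$ by at least $1/(1+\alpha)$. With $A=\log(e|\mathcal H|)$, the number of questions is at most
$$(1+\alpha)\Big(\frac1\alpha+\kappa_0\Big(C+\frac{\log|\mathcal H|}\alpha\Big)\Big)\le(1+\alpha)\,\kappa_0\Big(C+\frac A\alpha\Big).$$
Choose $\alpha=\sqrt{A/C}$. ∎

## D Analysis for TideCAL

### D.1 The potential

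**Lemma D.1.** Let $u$ attain $\Psi(a)$. Then:

(i) $0\le\Psi(a)\le\alpha^{-1}\sum_he^{\alpha a(h)}$.

(ii) $\Psi(a+v)-\Psi(a)\le\alpha^{-1}\sum_hu_h(e^{\alpha v(h)}-1)$ for every vector $v$.

(iii) If $a(h)>0$, then $h$ lies in a ball $B(g,r)$ of weight exactly 1.

*Proof.* We use the identity
$$\max_{w\ge0}\ w\Big(c+\frac{1-\log w}\alpha\Big)=\frac{e^{\alpha c}}\alpha.$$
Together with the feasibility of $u=0$, it gives (i).

The maximizer is strictly positive, because the objective has infinite slope at zero and $\mathcal U_r$ contains a positive vector. The KKT conditions give multipliers $\lambda_B\ge0$, which vanish unless $u(B)=1$, such that
$$u_h=\exp\Big(\alpha\Big(a(h)-\sum_{B\ni h}\lambda_B\Big)\Big).$$
Weak duality and the identity give
$$\Psi(a+v)\le\sum_B\lambda_B+\frac1\alpha\sum_hu_he^{\alpha v(h)}.$$
Equality holds at $v=0$ by complementary slackness. This proves (ii).

Finally, $u_h\le1$. So $a(h)>0$ forces $\lambda_B>0$ for some $B\ni h$, which proves (iii). ∎

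Below, write $q=m/n$ and $X_t=(\ell_t-1)_+$, and let $a_{n+1}=\tau_{n+1}-L_n$.

*Proof of Lemma 5.2.* Since $q\le1$ and $\ell_t\le|u_t|$, we have $q+X_t\le\max\{1,|u_t|\}$. So $Z_t\in[0,1]$, whatever $b$ is.

The weights $u_t$ are determined by the past, and $x_t$ is independent of the past. Write $\mathbb E_{t-1}$ for the conditional mean. By the definition of $\kappa$, and since $\kappa\ge1$,
$$q\ge b\,\kappa(r,b)\ge\max\{b,\ b|u_t|-\mathbb E_{t-1}X_t\}.$$
Hence $q+\mathbb E_{t-1}X_t\ge b\max\{1,|u_t|\}$. ∎

*Proof of Lemma 5.1.* Put $s=(1-3\alpha)Z_t\in[0,1]$. Apply Lemma D.1(ii) with $v(h)=s-Q_t\mathbf 1\{h(x_t)\ne\tilde y_t\}$. Every answer contradicts weight at least $\ell_t$, so
$$\Psi(a_{t+1})-\Psi(a_t)\le\frac{e^{\alpha s}-1}\alpha|u_t|-\frac{1-e^{-\alpha}}\alpha Q_t\ell_t.$$
The first term is at most $(1+\alpha)s|u_t|\le(1-2\alpha)(q+X_t)$.

The request rule gives $Q_t\ell_t\ge(1-\alpha)(Q_t+X_t)$. Also $(1-e^{-\alpha})/\alpha\ge1-\alpha/2$. So the subtracted term is at least $(1-2\alpha)(Q_t+X_t)$, and $X_t$ cancels. ∎

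### D.2 Main proof for Theorem 5.1

**Label complexity.** Lemma D.1(i) gives $\Psi(a_1)\le1/2$ and $\Psi(a_{n+1})\ge0$. Summing Lemma 5.1,
$$\sum_tQ_t\le m+\frac1{2(1-2\alpha)}<m+1.$$

**The level is high.** By Lemma 5.2 and convexity,
$$\mathbb E_{t-1}e^{-\alpha Z_t}\le1-(1-e^{-\alpha})b\le e^{-\alpha(1-\alpha/2)b}.$$
Let $n_0=\lfloor(1-\alpha)n\rfloor$. By Markov's inequality, with probability at least $1-\delta/3$,
$$\sum_{t\le n_0}Z_t\ge(1-\alpha/2)\,bn_0-\alpha^{-1}\log(3/\delta).$$
We have $b\le q\le1$ and $\alpha bn\ge2$. The level is nondecreasing, so for every $t>n_0$,
$$\tau_t\ge\Big(1-\frac92\alpha\Big)bn-1-\frac1\alpha\log\frac{6|\mathcal H|}{\alpha\delta}\ge(1-6\alpha)\,bn.\tag{3}$$

**The count of $h^*$ is low.** Let $K$ be the number of rounds with $h^*(x_t)\ne y_t$. It is binomial, so $\mathbb Ee^{\alpha K}\le e^{\alpha(1+\alpha)R^*n}$. With probability at least $1-\delta/3$,
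$$L_n(h^*)\le C+K\le C+(1+\alpha)R^*n+\alpha^{-1}\log(3/\delta)\le(1-7\alpha)\,bn.\tag{4}$$

**Distant hypotheses are separated.** Fix $h$ with $\rho(h,h^*)>5(r+b)/\alpha$. Call round $t$ *contested* if $a_t(h)>0$ and $a_t(h^*)>0$. This is determined before $x_t$ is drawn.

In a contested round, Lemma D.1(iii) gives a ball $B\ni h$ of weight 1. Its members are within $2r$ of $h$. So the weight of the members that disagree with $h$ at $x_t$ has mean at most $2r$. Except with probability $2r/\alpha$, the label $h(x_t)$ therefore carries weight at least $1-\alpha$. The same holds for $h^*$. Consequently, with conditional probability at least
$$\rho(h,h^*)-4r/\alpha\ge5b/\alpha,$$
we have both $h(x_t)\ne h^*(x_t)$ and $Q_t=1$.

Let $I_t$ be the indicator of this event in contested rounds, and let $I_t=1$ in all other rounds. Then $\mathbb E_{t-1}I_t\ge5b/\alpha$ in every round, and there are at least $\alpha n$ rounds after $n_0$. Applying Markov's inequality to $e^{-\sum I_t}$,
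$$\mathbb P\Big(\sum_{t>n_0}I_t\le2bn\Big)\le e^{2bn-5(1-1/e)bn}\le e^{-bn}\le\frac\delta{3|\mathcal H|}.\tag{5}$$

**Correctness.** With probability at least $1-\delta$, both (3) and (4) hold, and the event in (5) fails for every distant $h$. Suppose that $h_{\rm out}$ is distant. Since $L_n(h_{\rm out})\le L_n(h^*)$, inequalities (3) and (4) make every round after $n_0$ contested for $h=h_{\rm out}$. Each such round with $I_t=1$ increases $L(h_{\rm out})+L(h^*)$. This sum therefore exceeds $2bn$, contradicting (4). ∎

### D.3 Proofs of the corollaries

*Corollary 5.1.* The assumptions give $4\beta\le\varepsilon$. The lower bound then follows from Theorem 3.1 and the monotonicity of $\kappa$.

For the upper bound, put $r=\alpha\varepsilon/7$ and $b=\max\{\overline C/n,\beta/\alpha\}\le r/3$. Use only the first $n'=\lceil\overline C/b\rceil\le n$ examples, with budget
$$m=\lceil bn'\kappa(r,b)\rceil\le(\overline C+2)\,\kappa(r,b).$$
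Proposition 2.1(a) gives $b\kappa\le b+2b/r\le1$, so $m\le n'$. We also have $bn'\ge\overline C$ and
$$C+R^*n'\le(1-10\alpha)bn'+\alpha bn'.$$
Theorem 5.1 gives excess risk at most $5(r+b)/\alpha\le\varepsilon$. ∎

*Corollary 5.2.* Put $r=\alpha\varepsilon/10$ and $b=\alpha r/2500$. By Haussler (1995), a class of VC dimension $d$ has, under any marginal, a $\zeta$-cover $\mathcal H'\subseteq\mathcal H$ with $\log|\mathcal H'|=O(d\log(1/\zeta))$ for $\zeta\le1/2$. Take $\zeta=\alpha b$.

For $c_\alpha$ large enough, the best risk in $\mathcal H'$ is at most $2\alpha b$. In both settings, Proposition 2.1 bounds the index $\kappa(r,b)$ of $\mathcal H'$ by $(1+\alpha)k$.

Run Algorithm 1 on $\mathcal H'$ with $n=\lfloor m/((1+\alpha)kb)\rfloor$. Since $\varepsilon\le1/(2k)$, we have $n\ge m$. The first condition of Theorem 5.1 holds by the choice of $n$. The third holds for large $c_\alpha$. The second holds because
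$$C\le(1-13\alpha)(1+\alpha)(bn+1)\le(1-11\alpha)\,bn.$$
The excess risk relative to $\mathcal H$ is at most $5(r+b)/\alpha+\alpha b\le\varepsilon$.

For the converse, a learner for $\mathcal H$ also learns every finite subclass when $R^*=0$. Apply Theorem 3.1 and Proposition 2.1(c) to such a subclass. In the first setting, take three halfspaces with coplanar normals at mutual angles $2\pi/3$. In the second, take a largest star with the uniform marginal. ∎

## E Analysis for accuracy below the noise level: Proof of Theorem 5.2

Put $\bar\beta=\beta+\varepsilon$ and $r_j=2000\bar\beta\,(3/4)^j$. Let $J$ be the least index with $r_J\le\varepsilon/2$, so that $J=O(\log(2+\beta/\varepsilon))$. Below, $c$ is a sufficiently large absolute constant, and each step uses fresh examples. The concentration statements concern $O(J|\mathcal H|)$ quantities in total, so they hold simultaneously with probability $1-\delta$.

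**Step 1: a coarse hypothesis.** We find $h_0\in\mathcal H$ with $\rho(h_0,h^*)\le r_0$. If $r_0\ge1$, any hypothesis will do. Otherwise, apply Theorem 5.1 with $\alpha=1/20$, $b=4\bar\beta$, $r=4b$ and stream length $\lceil c(C+\Lambda)/b\rceil$. By Proposition 2.1(a), the required budget is at most the stream length, and it is $O(\min\{\mathfrak s,1/\varepsilon\}(C+\Lambda))$.

**Step 2: isolating the noisy region.** Start with $\Delta_0=\emptyset$ and $V_0=B(h_0,r_0)$. Write
$$A_j(h)=\{x:h(x)\ne h_0(x)\}\setminus\Delta_j,\qquad p_j(h)=\mathbb P\big(x\in A_j(h),\ y\ne h_0(x)\big).$$
We maintain $\nu(A_j(h))\le r_j$ for all $h\in V_j$. For $j=0,\dots,J-1$, let $W_j=\{h\in V_j:\nu(A_j(h))>r_{j+1}\}$ and proceed as follows.

1. Read $n_j=\lceil c(C+\Lambda)/r_j\rceil$ examples, and request the labels of those in $\bigcup_{h\in W_j}A_j(h)$. Form the empirical estimates $\hat p_j(h)$.
2. Discard each $h\in W_j$ with $\hat p_j(h)<\frac7{16}\nu(A_j(h))$. The rest of $V_j$ forms $V_{j+1}$.
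3. Start from $\Delta=\Delta_j$. While some retained $h\in W_j$ has $\nu(A_j(h)\setminus\Delta)>\frac34\nu(A_j(h))$, add $A_j(h)$ to $\Delta$. Call the result $\Delta_{j+1}$.

The third operation restores the invariant.

Bernstein's inequality bounds the sampling error of $\hat p_j(h)$ by $r_j/64$. Corruptions add at most $C/n_j\le r_j/64$. For $h\in W_j$, the total error is thus at most $\nu(A_j(h))/16$. So discarded hypotheses have $p_j\le\frac12\nu(A_j)$, and retained members of $W_j$ have $p_j\ge\frac38\nu(A_j)$.

When a set $A$ is added to $\Delta$, at most a quarter of its mass was already there. Its new part therefore carries errors of $h_0$ of mass at least $\nu(A)/8$. The new parts are disjoint, so
$$\nu(\Delta_J)\le8R(h_0)=O(\bar\beta).$$

To count labels, take a minimal subfamily of $\{A_j(h):h\in W_j\}$ with the same union. Each member has a point that lies in no other member. These points form a star with center $h_0$. So the union has mass at most $\min\{1,\mathfrak sr_j\}$. By a Chernoff bound, Step 2 uses $O(\min\{\mathfrak sJ,1/\varepsilon\}(C+\Lambda))$ labels. It reads $O((C+\Lambda)/\varepsilon)$ examples.

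**Step 3: final selection.** For $h\in\mathcal H$ and $j\le J$, let $g_{h,j}$ equal $h$ on $\Delta_j$ and $h_0$ elsewhere. Then
$$R(g_{h^*,j})-R^*=2p_j(h^*)-\nu(A_j(h^*)).$$
If $h^*$ is discarded in round $j$, this is nonpositive. If $h^*$ is never discarded, it is at most $r_J\le\varepsilon/2$ for $j=J$. So some candidate has excess risk at most $\varepsilon/2$.

Read $n'=\lceil c(\bar\beta\Lambda/\varepsilon^2+C/\varepsilon)\rceil$ examples, and request the labels of those in $\Delta_J$. Output the candidate with the fewest observed errors.

The loss difference between a candidate and $h_0$ vanishes outside $\Delta_J$, so its variance is $O(\bar\beta)$. Bernstein's inequality bounds each sampling error by $\varepsilon/8$. Corruptions add at most $2C/n'\le\varepsilon/8$. The output therefore has excess risk at most $\varepsilon$.

This step uses $O(n'\bar\beta+\Lambda)$ labels. Adding the three steps gives the stated bounds. If the label bound is about to be exceeded, the learner stops and outputs any classifier.

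**Lower bound.** Let $k=\min\{\mathfrak s,\lceil1/(2\varepsilon)\rceil-1\}$. Apply Theorem 3.1 with $\beta=0$ and Proposition 2.1(c) to a star of size $k$. This gives $m\ge(k+1)C/2$, which also settles the case $\beta<\varepsilon$.

Now let $\beta\ge\varepsilon$. Since $|\mathcal H|\ge3$, some two hypotheses agree at a point $x'$ and disagree at a point $x''$. Give $x'$ mass $1-2\beta$ and their common label. Give $x''$ mass $2\beta$ and a label with mean $\frac12\pm\gamma$, where $\gamma=\varepsilon/(2\beta)$. For both signs $R^*\le\beta$, and predicting the minority label at $x''$ has excess risk at least $2\varepsilon$.

Suppose that the adversary flips each majority label at $x''$ with probability $\gamma/(\frac12+\gamma)$. The answers at $x''$ are then fair coins for both signs. So for one sign, the learner fails with probability at least $1/2$.

This strategy uses at most $\gamma m$ corruptions in expectation. If $m\le C/(4\gamma)$, it needs more than $C$ with probability at most $1/4$. Truncating it at $C$ corruptions leaves a failure probability of at least $1/4>\delta$. Hence $m>C\beta/(2\varepsilon)$. The larger of the two bounds proves the claim. ∎
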